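# OPTIMAL DIRECTIONS FOR RANK-ONE CORRECTIONS OF VALUE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convergent linear iteration $x:=h+Qx$ can be corrected along a fixed direction $d$, with the stepsize that minimizes the Euclidean norm of the residual. Bertsekas showed that a real dominant eigenvector $d$ yields the asymptotic rate of the subdominant eigenvalue. We find the best rate that can be guaranteed from the eigenvalues of $Q$ when $d$ is arbitrary, and we show that no gap between eigenvalue moduli is needed. If the eigenvalues within $\delta$ of the unit circle are simple and at least $\delta$ apart, the worst-case rate of the best direction is exactly $\sqrt{1-\delta^2/4}$ for small $\delta$. If $Q$ is also singular, it is $1-(\pi/2+o(1))\,\delta/\ln(1/\delta)$. With a fixed number $m$ of directions and at least $m$ zero eigenvalues, $\pi/2$ becomes $m\pi/2$. We also derive rate guarantees for the evaluation of a fixed policy in Markovian decision problems, including periodic and nearly periodic ones.

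## 1. INTRODUCTION

Let $Q$ be a real $n\times n$ matrix, $n\ge2$, whose eigenvalues have modulus less than one, let $h\in\Re^n$, and let $x^*$ be the fixed point of

$$F(x)=h+Qx. \tag{1}$$

In a Markovian decision problem with a fixed policy, $x:=F(x)$ is value iteration. For a nonzero $d\in\Re^n$, Bertsekas [Ber95] studied the corrected iteration

$$x:=F(x+\tilde\gamma d),\qquad \tilde\gamma=\frac{w'\big(F(x)-x\big)}{\|w\|^2},\qquad w=(I-Q)d. \tag{2}$$

Here $\|\cdot\|$ is the Euclidean norm, a prime indicates a transpose, and $\tilde\gamma$ minimizes the norm of the residual at $x+\gamma d$. Each iteration multiplies the error $x-x^*$ by a matrix $R_d$. We call the spectral radius of $R_d$ the *rate* of $d$, and we denote by $\rho_1(Q)$ the smallest rate over all $d$.

Corrections along a fixed direction go back to MacQueen [McQ66], and least squares stepsizes were used by Porteus and Totten [PoT78]. It is proved in [Ber95] that an eigenvector $d$ replaces the corresponding eigenvalue by zero and leaves the others in place. Similarly, $m$ directions that span an invariant subspace remove $m$ eigenvalues. The deflated value iteration of Lee, Rakhsha, Ryu, and Farahmand [LRR25] also attains the rate of the $(m+1)$st largest eigenvalue modulus with a modification of rank $m$. These guarantees give little when many eigenvalues have nearly maximal modulus, and [Ber95] regards such problems as unsuitable for a single fixed direction. A related difficulty arises for Anderson acceleration. When the dominant eigenvalues form a regular $q$-gon, it needs memory $\lfloor q/2\rfloor+1$ to guarantee any improvement [LeZ26].

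In this note we ask how fast the iteration (2) can be made by changing only $d$. Let $\chi$ be the characteristic polynomial of $Q$. Assign to each distinct eigenvalue $\lambda$ a weight $p_\lambda\ge0$, and call the weights *admissible* if they add to one and $p_{\bar\lambda}=p_\lambda$. Define

$$g_p(z)=\sum_\lambda\frac{p_\lambda}{z-\lambda},\qquad \chi_p(z)=\chi(z)g_p(z), \tag{3}$$

and

$$\rho^*(\chi)=\min_{p\ \text{admissible}}\ \max\{|z| : \chi_p(z)=0\}. \tag{4}$$

Our starting point is that each $z\chi_p(z)$ is the characteristic polynomial of some $R_d$, however nonorthogonal the eigenvectors of $Q$ may be. For normal $Q$ there are no other possibilities. Thus $\rho^*(\chi)$ is exactly the best rate that the eigenvalues can guarantee (Prop. 1). The choice of [Ber95] puts all the weight on one eigenvalue. For singular matrices with a simple, positive, strictly dominant eigenvalue, Prop. 2 determines when this choice attains the minimum (4).

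Our main result evaluates the worst case of (4) without any assumption on gaps between moduli. Say that $Q$ is *$\delta$-separated* if its eigenvalues of modulus greater than $1-\delta$ are algebraically simple and at distance at least $\delta$ from each other. There can be on the order of $1/\delta$ such eigenvalues, all arbitrarily close to the unit circle. Nonetheless, one direction moves them all inward. The distance from the circle that can be guaranteed is asymptotic to $\delta^2/8$ in general, and to

$$\frac{\pi}{2}\cdot\frac{\delta}{\ln(1/\delta)}$$

for singular $Q$. Neither expression can be improved, even in its constant (Prop. 3). Singularity can always be arranged by appending a zero row and column to $Q$, as for a cost-free termination state. In the original coordinates, this amounts to allowing a constant underrelaxation factor in $\tilde\gamma$. Section 3 treats several directions, and Section 4 treats nonnegative matrices.

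Proposition 1 is a short step from known results. The normal case appears in Malamud [Mal05], and Pereira [Per03] proved that every complex matrix has a compression whose characteristic polynomial is the normalized derivative of $\chi$. Our proof uses a variational argument of the kind employed in matrix scaling [MaO68] and in [Per03]. Estimates of decay rates in terms of eigenvalue spacing are known for linear quadratic regulators [EsY12]. The obstruction behind our logarithm has a qualitative precedent in an observation of Baranov, reported in [Rup17]: a meromorphic inner function whose spectrum is the set of positive integers cannot have a bounded derivative on the real line. We know of no earlier form of the sharp bounds of Props. 3 and 4.

Some limitations should be noted. As in the main result of [Ber95], the policy is fixed and the rates are asymptotic. Our directions are built from several eigenvectors, and we do not bound the cost of computing them. The lower bounds concern the least squares stepsize. With an arbitrary linear stepsize rule, pole assignment [Won67] gives rate zero for every nonsingular $Q$ with distinct eigenvalues. Finally, our extremal matrices have negative entries, and we leave open whether the logarithm is needed for nonnegative ones.

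## 2. MAIN RESULTS

Since $I-Q$ is invertible and the length of $d$ is immaterial, choosing $d$ is equivalent to choosing a unit vector $w$ in Eq. (2). The correction multiplies the residual $F(x)-x$ by $\Pi=I-ww'$, and the application of $F$ then multiplies it by $Q$. Hence $R_d$ is similar to $Q\Pi$.

With a view to Section 3, let more generally $(W\ \ U)$ be an orthogonal matrix, where $W$ has $m$ columns, and let $\Pi=I-WW'$. The eigenvalues of $Q\Pi$ are $m$ zeros together with the eigenvalues of the *compression* $C=U'QU$. The formula for complementary minors gives

$$\det(zI-C)=\chi(z)\det\big(W'(zI-Q)^{-1}W\big). \tag{5}$$

**Proposition 1:** Consider the iteration (2).

(a) For all admissible weights $p$, there is a real direction $d$ such that $R_d$ has characteristic polynomial $z\chi_p(z)$. Consequently $\rho_1(Q)\le\rho^*(\chi)$.

(b) If $Q$ is normal, the characteristic polynomial of every $R_d$ has this form, and $\rho_1(Q)=\rho^*(\chi)$.

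**Proof:** (a) For each $\lambda$ with $p_\lambda>0$, choose an eigenvector $v_\lambda$, in such a way that $v_{\bar\lambda}=\bar v_\lambda$. These vectors are linearly independent. Let $E$ be the space of real vectors $w=\sum_\lambda c_\lambda v_\lambda$, and let $w$ maximize

$$\Phi(w)=\prod_\lambda|c_\lambda|^{p_\lambda}$$

over the unit sphere of $E$. The maximum is positive, so no $c_\lambda$ vanishes. Since $\Phi$ is homogeneous of degree one, $w$ minimizes $\ln\|\cdot\|-\ln\Phi(\cdot)$ over $E\setminus\{0\}$.

For real $t$ and $k\ge0$, the vector $w+tQ^kw$ lies in $E$ and has coordinates $c_\lambda(1+t\lambda^k)$. Differentiation at $t=0$ gives

$$w'Q^kw=\sum_\lambda p_\lambda\,\mathrm{Re}\,\lambda^k=\sum_\lambda p_\lambda\lambda^k .$$

Therefore $w'(zI-Q)^{-1}w=g_p(z)$. By Eq. (5), $d=(I-Q)^{-1}w$ has the required property.

(b) Given a real unit vector $w$, let $p_\lambda$ be the squared norm of its orthogonal projection on the eigenspace of $\lambda$. These weights are admissible, and the spectral theorem gives $w'(zI-Q)^{-1}w=g_p(z)$. Now use Eq. (5). **Q.E.D.**

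Every real monic polynomial is the characteristic polynomial of a real normal matrix. Thus $\rho^*(\chi)$ is the maximum of $\rho_1(Q)$ over all $Q$ with characteristic polynomial $\chi$. A particular nonnormal matrix may admit a smaller rate.

If $p$ is positive exactly on a set $S$, the roots of $\chi_p$ are obtained by deleting one copy of each member of $S$ from the eigenvalues and inserting the $|S|-1$ zeros of $g_p$. For example, suitable weights on one positive and one negative eigenvalue replace both by zero. Together with Cauchy's interlacing theorem, this shows that for real eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$,

$$\rho^*(\chi)=\max\{0,\ \lambda_2,\ -\lambda_{n-1}\}.$$

Also, $\rho^*(\chi)$ never exceeds the spectral radius of $Q$, as is seen by putting all the weight on a real eigenvalue or on a conjugate pair.

**Proposition 2:** Let $Q$ be singular, with a simple eigenvalue $\lambda_1>0$, and suppose that the largest modulus $s$ of the other eigenvalues satisfies $0<s<\lambda_1$. If $s$ is itself an eigenvalue, or if some eigenvalue of modulus $s$ is multiple, then $\rho^*(\chi)=s$. In all other cases $\rho^*(\chi)<s$.

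**Proof:** Putting all the weight on $\lambda_1$ gives $\rho^*(\chi)\le s$. A multiple eigenvalue is a root of every $\chi_p$, which settles that case. Suppose that $s$ is an eigenvalue. If $s$ or $\lambda_1$ has weight zero, it is a root of $\chi_p$. Otherwise $g_p$ is real and continuous on $(s,\lambda_1)$, with limits $+\infty$ and $-\infty$ at the endpoints, so it has a zero there.

In the remaining case, every eigenvalue $\lambda$ of modulus $s$ is simple and satisfies

$$\mathrm{Re}\,(\lambda-\lambda_1)(\bar\lambda-s)=(s+\lambda_1)(s-\mathrm{Re}\,\lambda)>0 .$$

Choose $\mu\in(0,s)$ so close to $s$ that $(\lambda-\lambda_1)/(\lambda-\mu)$ has positive real part for all these $\lambda$. The weights $\mu/\lambda_1$ at $0$ and $1-\mu/\lambda_1$ at $\lambda_1$ give

$$g_p(z)=\frac{z-\mu}{z(z-\lambda_1)} .$$

Add weight $\epsilon$ at each eigenvalue $\lambda$ of modulus $s$, and normalize. The simple root $\lambda$ of $\chi_p$ moves to

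$$\lambda\Big(1-\epsilon\,\frac{\lambda-\lambda_1}{\lambda-\mu}\Big)+O(\epsilon^2),$$

which has modulus less than $s$ for small $\epsilon>0$. By continuity, so do the other roots. **Q.E.D.**

We now come to the sharp bounds. The suprema below range over matrices of all sizes, with eigenvalues in the open unit disk.

**Proposition 3:**

(a) For all sufficiently small $\delta>0$, the supremum of $\rho_1(Q)$ over the $\delta$-separated matrices is $\sqrt{1-\delta^2/4}$.

(b) As $\delta\to0$, the supremum of $\rho_1(Q)$ over the singular $\delta$-separated matrices is

$$1-\Big(\frac\pi2+o(1)\Big)\frac{\delta}{\ln(1/\delta)} .$$

The proof uses two elementary facts and a lemma. First, if $g_p(z)=0$, then

$$(1-|z|^2)\sum_\lambda\frac{p_\lambda}{|\lambda-z|^2}\ge1, \tag{6}$$

where the sum is over the positive weights. To see this, multiply the inequality

$$1\ge|\lambda|^2=|z|^2+2\,\mathrm{Re}\big(z\,\overline{(\lambda-z)}\big)+|\lambda-z|^2$$

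by $p_\lambda/|\lambda-z|^2$ and add. The middle terms add to zero.

Second, two complex numbers that make an angle $\theta$ at the origin satisfy

$$|\zeta_1-\zeta_2|^2=(|\zeta_1|-|\zeta_2|)^2+4|\zeta_1||\zeta_2|\sin^2(\theta/2). \tag{7}$$

Hence, if $1-r<\delta$, points with moduli in $(r,1)$ and mutual distances at least $\delta$ have mutual angles at least

$$\hat\delta=\sqrt{\delta^2-(1-r)^2}. \tag{8}$$

In particular, there are at most $2\pi/\hat\delta$ of them.

**Lemma 1:** For every $a\in(0,\pi/2)$ there are $\epsilon,K>0$ with the following property. Let $0<\delta\le1$ and $0<\beta\le\epsilon\delta$. Let $\{\lambda_1,\dots,\lambda_J\}$ be closed under conjugation, with moduli in $(1-\beta,1)$, mutual distances at least $\delta$, and arguments $\theta_j$ such that

$$\frac\beta2\,\Big|\sum_{l\ne j}\cot\frac{\theta_j-\theta_l}{2}\Big|\le a,\qquad j=1,\dots,J. \tag{9}$$

Then there are positive admissible weights on $\{0,\lambda_1,\dots,\lambda_J\}$ for which all zeros of $g_p$ have modulus at most $1-\beta+K^2\beta^2$.

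**Proof:** We prescribe the radial displacement of each zero, and choose its tangential displacement so as to make the weights positive.

Fix $\hat a\in(a,\pi/2)$ and let $K=\tan\hat a$. Let $\mathcal T$ be the compact convex set of all $\tau\in[-K,K]^J$ with $\tau_l=-\tau_j$ whenever $\lambda_l=\bar\lambda_j$. For $\tau\in\mathcal T$, put $\mu_j=\lambda_j\big(1-\beta(1-i\tau_j)\big)$, and expand

$$\frac1z\prod_{l=1}^J\frac{z-\mu_l}{z-\lambda_l}=\frac{p_0}{z}+\sum_{j=1}^J\frac{p_j}{z-\lambda_j}.$$

The coefficients add to one, and those at conjugate points are conjugate. We have $p_0=\prod_l(\mu_l/\lambda_l)>0$, since the factors occur in conjugate pairs or equal $1-\beta$. Furthermore,

$$p_j=\beta(1-i\tau_j)\prod_{l\ne j}(1+y_{jl}),\qquad y_{jl}=\beta(1-i\tau_l)\frac{\lambda_l}{\lambda_j-\lambda_l}. \tag{10}$$

Let $\theta_{jl}\in[-\pi,\pi]$ represent $\theta_j-\theta_l$. In the following estimates $\epsilon$ is small, and the constants depend only on $K$. Since $|\lambda_j|/|\lambda_l|=1+O(\beta)$, Eq. (7) gives

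$$\frac{\lambda_l}{\lambda_j-\lambda_l}=\frac1{e^{i\theta_{jl}}-1}+O\Big(\frac{\beta}{\theta_{jl}^2}\Big)=-\frac12-\frac i2\cot\frac{\theta_{jl}}2+O\Big(\frac{\beta}{\theta_{jl}^2}\Big).$$

By Eq. (8), the mutual angles are at least $\delta/2$. Thus $y_{jl}=O(\beta/|\theta_{jl}|)=O(\epsilon)$, and

$$\arg(1+y_{jl})=\mathrm{Im}\,y_{jl}+O(|y_{jl}|^2)=-\frac\beta2\cot\frac{\theta_{jl}}2+O\Big(\beta+\frac{\beta^2}{\theta_{jl}^2}\Big).$$

Since $J=O(1/\delta)$ and $\sum_{l\neq j}\theta_{jl}^{-2}=O(1/\delta^2)$, the error terms add to $O(\epsilon)$. By Eq. (9), for small $\epsilon$ the sums

$$A_j(\tau)=\sum_{l\ne j}\arg(1+y_{jl})$$

satisfy $|A_j(\tau)|\le\hat a$ on $\mathcal T$. They are continuous in $\tau$ and change sign when $\lambda_j$ is replaced by its conjugate. Therefore $\tau\mapsto(\tan A_1(\tau),\dots,\tan A_J(\tau))$ maps $\mathcal T$ into itself, and it has a fixed point by Brouwer's theorem.

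At the fixed point, $\arg(1-i\tau_j)=-A_j(\tau)$, so $p_j>0$ by Eq. (10). Finally, for $\beta\le1/2$,

$$|\mu_j|\le\sqrt{(1-\beta)^2+K^2\beta^2}\le1-\beta+K^2\beta^2 .$$

**Q.E.D.**

**Proof of Proposition 3:** (a) Let $r=\sqrt{1-\delta^2/4}$. For $0<t<r$, the matrix

$$\begin{pmatrix}t&\delta/2\\-\delta/2&t\end{pmatrix}$$

is $\delta$-separated, and each of its real one-dimensional compressions equals $t$. Hence the supremum is at least $r$.

Conversely, let $Q$ be $\delta$-separated, with $J$ eigenvalues of modulus greater than $r$. If $J=0$, then $\rho_1(Q)\le\rho^*(\chi)\le r$. Otherwise give each of these eigenvalues weight $1/J$. By Prop. 1, it suffices to rule out a zero $z$ of $g_p$ with $|z|>r$. Suppose that there is one, so that $J\ge2$.

Number the $J$ eigenvalues by increasing angle $\theta_k\in[0,\pi]$ with $z$, and put

$$c_k=\frac{\delta}{|\lambda_k-z|},\qquad N=J-2,\qquad B=\sum_{k=3}^Jc_k^2 .$$

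The first $k$ arguments lie in an arc of length $2\theta_k$, so $\theta_k\ge(k-1)\hat\delta/2$, where $\hat\delta=(1-o(1))\delta$ is given by Eq. (8). By Eq. (7) and the inequality $\sin^{-2}t\le t^{-2}+1$ on $(0,\pi/2]$, we have $c_k^2\le(\delta/r)^2(\theta_k^{-2}+1/4)$ for $k\ge3$. Since $N\le2\pi/\hat\delta$, it follows that, uniformly in $N$,

$$B\le B_N+o(1),\qquad B_N=4\sum_{j=2}^{N+1}\frac1{j^2}.$$

The inequality $j^{-2}\le(j-\frac12)^{-1}-(j+\frac12)^{-1}$ gives $B_N\le8N/(3N+\frac92)$. Also $B_N\to4(\pi^2/6-1)<8/3$. Thus $8N/(3N+2)-B_N$ is bounded below by a positive constant for $N\ge1$. For small $\delta$ we conclude that

$$\big(\tfrac32N+1\big)B\le4N, \tag{11}$$

and this also holds for $N=0$.

It remains to bound $c_1$ and $c_2$. Let $\Delta=(c_1-c_2)^2$. The equation $g_p(z)=0$ gives $|c_1-c_2|\le\sum_{k\ge3}c_k$, so $\Delta\le NB$. The inequality $|\lambda_1-\lambda_2|\ge\delta$ gives $c_1c_2\le c_1+c_2$. Hence $(c_1+c_2)^2\le\Delta+4(c_1+c_2)$, and

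$$c_1+c_2\le2+\sqrt{4+\Delta}\le4+\Delta/4 .$$

Therefore $c_1^2+c_2^2=\Delta+2c_1c_2\le8+\frac32\Delta$, and by Eq. (11),

$$\sum_{k=1}^Jc_k^2\le8+\big(\tfrac32N+1\big)B\le4J .$$

Equation (6) now yields $1-|z|^2\ge\delta^2/4$, a contradiction.

(b) *Upper bound.* Fix $0<a_0<a<\pi/2$, let $\beta=a_0\delta/\ln(1/\delta)$, and consider the eigenvalues of modulus greater than $1-\beta$. If there are none, then $\rho_1(Q)\le1-\beta$. Otherwise their mutual angles are at least $\hat\delta=(1-o(1))\delta$. In Eq. (9), the terms from the two sides of $\lambda_j$ have opposite signs, and $\frac12\cot(\theta/2)\le1/\theta$ on $(0,\pi]$. Hence

$$\frac12\Big|\sum_{l\ne j}\cot\frac{\theta_j-\theta_l}2\Big|\le\sum_{1\le k\le\pi/\hat\delta}\frac1{k\hat\delta}=(1+o(1))\frac{\ln(1/\delta)}\delta. \tag{12}$$

For small $\delta$, Lemma 1 applies. Since zero is an eigenvalue of $Q$, Prop. 1 gives $\rho_1(Q)\le1-\beta+K^2\beta^2$. The number $a_0$ can be taken arbitrarily close to $\pi/2$.

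*Lower bound.* We give the argument for compressions of any fixed codimension $m$; at present only $m=1$ is needed. Let $\phi=\delta+\delta^2$ and $N=\lfloor\pi/(2\phi)\rfloor-1$. Let $Q$ be a real normal matrix whose eigenvalues are $m$ zeros and

$$\lambda_j=\varrho\,e^{ij\phi},\qquad j=-N,\dots,N,$$

where $\varrho<1$. Thus the nonzero eigenvalues are spread along the right half of a circle. For small $\delta$ and $\varrho$ close enough to one, $Q$ is $\delta$-separated. Let $C$ be any compression of codimension $m$, let $\mu_1,\dots,\mu_{2N+1}$ be its eigenvalues, and let $r\le\varrho$ be its spectral radius.

As in Eq. (5), for $|z|\le1$ we have

$$\frac{\prod_l(1-z\mu_l)}{\prod_j(1-z\lambda_j)}=\det\big(W'(I-zQ)^{-1}W\big).$$

Since $\|zQ\|<1$, the matrix on the right has a positive definite Hermitian part, so its $m$ eigenvalues lie in the open right half-plane. The sum of their principal arguments is a continuous argument of the determinant that vanishes at $z=0$. Such an argument is unique, so

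$$\Big|\sum_l\arg(1-z\mu_l)-\sum_j\arg(1-z\lambda_j)\Big|<\frac{m\pi}2. \tag{13}$$

For $|\zeta|<1$, define

$$\kappa(\zeta)=\frac\pi2-\arg(1+i\zeta)+\arg(1-i\zeta).$$

The identity $(1+i\zeta)/(1-i\zeta)=(1-|\zeta|^2+2i\,\mathrm{Re}\,\zeta)/|1-i\zeta|^2$ shows that

$$0<\kappa(\zeta)<\pi,\qquad \sin\kappa(\zeta)=\frac{1-|\zeta|^2}{|1+\zeta^2|},$$

and that $\kappa(\lambda_j)\to0$ as $\varrho\to1$. Applying Eq. (13) at $z=\pm i$, we obtain, for $\varrho$ close enough to one,

$$\sum_l\kappa(\mu_l)\le m\pi+\sum_j\kappa(\lambda_j)\le m\pi+\delta. \tag{14}$$

To bound this sum from below, let

$$f(\zeta)=\frac{\zeta}{1+\delta+\zeta^2}=\frac12\Big(\frac1{\zeta-i\sqrt{1+\delta}}+\frac1{\zeta+i\sqrt{1+\delta}}\Big).$$

In the unit disk, $|f(\zeta)|\le1/|1+\zeta^2|$. Hence

$$\kappa(\mu_l)\ge\sin\kappa(\mu_l)\ge(1-r^2)\,\mathrm{Re}\,f(\mu_l). \tag{15}$$

The matrices $Q$ and $Q\Pi$ have norm at most one, and their difference has rank at most $m$. At each of the points $\pm i\sqrt{1+\delta}$, their resolvents therefore have norm at most $3/\delta$ and differ by a matrix of rank at most $m$. Taking traces and using $f(0)=0$, we get

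$$\Big|\sum_lf(\mu_l)-\sum_jf(\lambda_j)\Big|\le\frac{6m}\delta. \tag{16}$$

Finally, let $t_j=\pi/2-|j|\phi$, so that $t_j\ge\phi>\delta$. Then

$$f(e^{ij\phi})=\frac1{2\sin t_j+\delta e^{-ij\phi}}=\frac1{2t_j}+O\Big(1+\frac\delta{t_j^2}\Big).$$

For each sign of $j$, the $t_j$ form an arithmetic progression with step $\phi$ and smallest term in $[\phi,2\phi)$. Thus, for $\varrho$ close enough to one,

$$\sum_jf(\lambda_j)=\frac{\ln(1/\delta)+O(1)}\delta. \tag{17}$$

The choice of $\varrho$ does not depend on $C$. Equations (14)-(17) give

$$(1-r^2)\,\frac{\ln(1/\delta)-O(m)}\delta\le m\pi+\delta .$$

It follows that every compression of codimension $m$ satisfies

$$1-r\le\Big(\frac{m\pi}2+o(1)\Big)\frac\delta{\ln(1/\delta)}. \tag{18}$$

The case $m=1$ completes the proof. **Q.E.D.**

## 3. THE MULTIDIMENSIONAL CASE

Let $D$ be an $n\times m$ matrix of rank $m<n$. The multiple-rank method of [Ber95] is

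$$x:=F(x+D\tilde\gamma),$$

where $\tilde\gamma\in\Re^m$ minimizes the Euclidean norm of the residual at $x+D\gamma$. Each iteration multiplies the residual by $Q(I-WW')$, where the columns of $W$ are an orthonormal basis for the range of $(I-Q)D$. The best rate over all $D$, denoted $\rho_m(Q)$, is therefore the least spectral radius of a compression of codimension $m$. In the worst case, the benefit of additional directions is asymptotically additive.

**Proposition 4:** Fix $m\ge1$. As $\delta\to0$, the supremum of $\rho_m(Q)$ over the $\delta$-separated matrices having zero as an eigenvalue of algebraic multiplicity at least $m$ is

$$1-\Big(\frac{m\pi}2+o(1)\Big)\frac\delta{\ln(1/\delta)} .$$

**Proof:** The lower bound on the supremum is Eq. (18). For the upper bound, fix $0<a_0<a<\pi/2$, let $\beta=ma_0\delta/\ln(1/\delta)$, and let $S$ be the set of eigenvalues of modulus greater than $1-\beta$. Their mutual angles are at least $\hat\delta=(1-o(1))\delta$.

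List the members of $S$ in the closed upper half-plane by increasing argument, and assign them cyclically to classes $S_1,\dots,S_m$. Put every other member of $S$ in the class of its conjugate. Consecutive members of a class make an angle of at least $m\hat\delta$, except possibly across the two points $\pm1$. Thus, starting from a member of a class and moving in either direction, the $k$th member encountered is at an angle of at least $\max\{k,(k-2)m\}\hat\delta$. Within one class, the left side of Eq. (12) is consequently at most

$$\frac2{\hat\delta}+\sum_{1\le k\le\pi/\hat\delta}\frac1{km\hat\delta}=(1+o(1))\frac{\ln(1/\delta)}{m\delta}.$$

For small $\delta$, Lemma 1 applies to every nonempty class.

By Prop. 1, there is a compression of codimension one in which $S_1$ and one zero eigenvalue are replaced by numbers of modulus at most $1-\beta+K^2\beta^2$. (If $S_1$ is empty, put all the weight on zero.) This compression is again a real matrix, and its other eigenvalues are unchanged. We may therefore apply Prop. 1 to it with the class $S_2$, and so on. After $m$ steps we have a compression of $Q$ of codimension $m$, with spectral radius at most $1-\beta+K^2\beta^2$. Since $a_0$ can be arbitrarily close to $\pi/2$, the result follows. **Q.E.D.**

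Note that the intermediate compressions need not be normal, even when $Q$ is. The argument thus depends on the validity of Prop. 1(a) for all real matrices.

## 4. CONSEQUENCES FOR MARKOVIAN DECISION PROBLEMS

Suppose now that the entries $q_{ij}$ of $Q$ are nonnegative. If $Q$ is irreducible with period $q$ and spectral radius $\lambda_1$, its dominant eigenvalues are the roots of $z^q=\lambda_1^q$, and they are simple. Equal weights on them give

$$g_p(z)=\frac{z^{q-1}}{z^q-\lambda_1^q},$$

so one direction replaces all $q$ of them by zero. For instance, the matrix

$$Q=\begin{pmatrix}0&\alpha\\ \alpha&0\end{pmatrix},\qquad0<\alpha<1,$$

is used in [Ber95] to illustrate the failure of the eigenvector approach. With $d=(1,\alpha)'$, the vector $w$ is a multiple of $(1,0)'$, and the iteration (2) reaches $x^*$ in at most two steps.

For a general nonnegative matrix, the separation $\delta$ can be bounded in terms of $I-Q$ alone. Choose positive weights $\xi_i$ such that $Q$ is nonexpansive in the norm $(\sum_i\xi_ix_i^2)^{1/2}$. By the Cauchy-Schwarz inequality, $\xi_i=v_i/u_i$ will do whenever $u,v>0$, $Qu\le u$, and $Q'v\le v$. One may always take $u=(I-Q)^{-1}e$ and $v=(I-Q')^{-1}e$, where $e=(1,\dots,1)'$. Let $\sigma$ be the second smallest singular value of $I-Q$ in this norm.

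If $Q=\alpha P$ with $P$ irreducible and stochastic, we may take for $\xi$ the stationary distribution. As $\alpha\to1$, $\sigma$ then tends to Chatterjee's spectral gap of $P$ [Cha23]. This gap governs the convergence of time averages, and is positive even for periodic chains. The weighted norm enters only the analysis, and the stepsize in (2) remains Euclidean.

**Proposition 5:** Let $Q$ be nonnegative, let $\sigma$ be as above, and let $1-b$ be the smallest modulus of an eigenvalue of $Q$. Then, for an absolute constant $c>0$,

$$\rho_1(Q)\le1-\frac{c\,b^2\sigma}{\ln(24/\sigma)} .$$

**Proof:** Let $\delta=\sigma/24\le1/12$. We first show that $Q$ is $\delta$-separated, by adapting the tensoring argument used for symmetric matrices by Buhai, Hua, Steurer, and Vári-Kakas [BHS25]. For this step, a diagonal similarity allows us to assume that all $\xi_i=1$.

Suppose that two eigenvalues $\lambda,\tilde\lambda$, counted with multiplicity, have moduli greater than $1-\delta$ and distance less than $\delta$. Let $H$ be the orthogonal projection on a corresponding two-dimensional complex invariant subspace. Comparing both eigenvalues with $\lambda/|\lambda|$, we get

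$$|\mathrm{tr}(Q^kH)|=|\lambda^k+\tilde\lambda^k|\ge2-3k\delta .$$

Put $y_i=\sqrt{H_{ii}}$ and $G_{ij}=|H_{ij}|^2/(y_iy_j)$, with $G_{ij}=0$ if $y_iy_j=0$. The matrix $G$ is positive semidefinite by the Schur product theorem, and it has trace 2. It is nonnegative and satisfies $Gy=y$, so its eigenvalues lie in $[0,1]$. Since $Q^k$ is nonnegative, the Cauchy-Schwarz inequality gives

$$|\mathrm{tr}(Q^kH)|^2\le(y'Q^ky)\,\mathrm{tr}(Q^kG)\le2\,\mathrm{tr}(Q^kG).$$

Using $t^2/2\ge2t-2$, we obtain $\mathrm{tr}(Q^kG)\ge2-6k\delta$. With $T=\lceil4/\sigma\rceil$ and $A=T^{-1}\sum_{k=0}^{T-1}Q^k$, it follows that

$$\mathrm{tr}(AG)\ge2-3(T-1)\delta>3/2 .$$

On the other hand, $\|A\|\le1$ and $\|A(I-Q)\|\le2/T\le\sigma/2$. Since $\|(I-Q)x\|\ge\sigma\|x\|$ on a hyperplane, $A$ has norm at most $1/2$ on the image of that hyperplane. Thus all singular values of $A$ except the largest are at most $1/2$. Von Neumann's trace inequality gives $\mathrm{tr}(AG)\le\frac12\mathrm{tr}\,G+\frac12\|G\|\le3/2$, a contradiction.

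Now let $S$ be the set of eigenvalues of modulus greater than $1-b\delta/2$. By Eq. (8), their mutual angles are at least $\delta/2$. Give each of them weight $\eta=c_0\delta/\ln(1/\delta)$, where the absolute constant $c_0$ is small enough that $\eta\le1$ and $|S|\eta\le1/2$. Put the remaining weight on an eigenvalue of modulus $1-b$, sharing it equally with its conjugate if it is not real.

Let $z$ be a zero of $g_p$ with $|z|>1-b/2$. By Eq. (7), the member of $S$ that is $k$th nearest to $z$ in angle is at distance at least $(k-1)\delta/(4\pi)$ from $z$. For small $c_0$, the terms $\eta/|z-\lambda|$ with $k\ge2$ therefore add to at most one. The terms of $g_p(z)$ from outside $S$ contribute at most $2/b$ in modulus. Since $g_p(z)=0$, the term with $k=1$ is at most $1+2/b$. Hence $\sum_{\lambda\in S}\eta/|z-\lambda|\le4/b$, and

$$\sum_\lambda\frac{p_\lambda}{|z-\lambda|^2}\le\frac{16}{b^2\eta}+\frac4{b^2}\le\frac{20}{b^2\eta}.$$

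Equation (6) gives $1-|z|\ge b^2\eta/40$. All other roots of $\chi_p$ have modulus at most $1-b\delta/2$, and Prop. 1 completes the proof. **Q.E.D.**

The factor $b$ is often harmless. It equals one if the termination state is included as a coordinate. It also equals one for the Gauss-Seidel mapping of [Ber95] as soon as one state has no self-transition, since the matrix of that mapping has determinant $\prod_iq_{ii}$. If the row sums of $Q$ are at most one and no entry exceeds $\bar q<1$, Hadamard's inequality gives $b\ge1-\sqrt{\bar q}$.

The dependence on $\sigma$ cannot be improved beyond the logarithmic factor. Indeed, if $Q$ is also symmetric and positive semidefinite and all $\xi_i=1$, Prop. 1 gives $\rho_1(Q)=1-\sigma$, so a dominant eigenvector is optimal.

We close with a stochastic shortest path problem for which the gain is large. Place $n=L^3$ states on a circle, where $L\ge2$ is an integer. At each step the process terminates with probability $1-\alpha\in(0,n^{-2}]$. Otherwise it advances by $L-1$, $L$, or $L+1$ positions, with probabilities $1/4$, $1/2$, and $1/4$. The matrix $Q$ is circulant, with eigenvalues

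$$\lambda_j=\alpha\,e^{2\pi ij/L^2}\cos^2(\pi j/n),\qquad -n/2<j\le n/2 .$$

Removing any $m$ eigenvalues leaves a rate of $1-O(m^2/n^2)$.

For $1\le|j|\le L^2/2$, the argument of $\lambda_j$ has absolute value between $2\pi/L^2$ and $\pi$. For $|j|>L^2/2$, we have $1-|\lambda_j|\ge(2j/n)^2\ge L^{-2}$. In both cases $|1-\lambda_j|\ge L^{-2}$, so $\sigma\ge n^{-2/3}$. Also $b\ge1-1/\sqrt2$. By Prop. 5, the unmodified iteration (2), with a single suitable direction, has rate at most

$$1-\frac{c}{n^{2/3}\ln n}$$

for an absolute constant $c>0$. To match this by removing eigenvalues, one would need at least a constant times $n^{2/3}/\sqrt{\ln n}$ directions.
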